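\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{result}{Result}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\un}{\mathbf{u}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dtv}{\mathrm{d}_{\rm TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Raptor}{\textsc{Raptor}}

\title{Counting Every User:\\ Exact Constants for Locally Private Distribution Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Acharya, Canonne, Freitag, and Tyagi showed that, for $\eps\le1$, a public-coin $\eps$-locally private test needs $\Theta(k/(\gamma^2\eps^2))$ users to decide whether a $k$-ary distribution is uniform or $\gamma$-far from uniform. We determine this number up to a factor $1+o(1)$ as $k\to\infty$, for every fixed $\eps$ and for $\eps\to0$. The constant is the value of a Gaussian testing problem, which we solve in several regimes. For error probability $1/3$ and $\eps\to0$, the sample complexity is
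\[
\Big(\frac{2\ln2}{\ln(3/2)}+o(1)\Big)\frac{k}{\gamma^2\eps^2},
\]
and it is attained using two public random subsets. For private-coin mechanisms we give the exact constant in closed form at every bounded $\eps$, for both identity and independence testing. Finally, for large $\eps$ we show that two rounds of interaction strictly improve on every public-coin mechanism, although interaction is known not to change the order of the sample complexity.
\end{abstract}

\section{Introduction}

Under local differential privacy (LDP), each user randomizes their own data before a curator sees it. Statistical tests then need many more users. Acharya, Canonne, Freitag, and Tyagi~\cite{ACFT} found the order of this cost for uniformity testing. In their mechanism, \Raptor, each user reports a noisy bit saying whether their sample lies in a public random subset. It needs $O(k/(\gamma^2\eps^2))$ users, which is optimal up to a constant factor.

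Such a bound does not say how many users to recruit. Nor does it rank the many mechanisms that attain the optimal order: it cannot tell how many random subsets to use, or when a hash with a larger range is better. This leads to the question studied here.
\begin{quote}\it
Exactly how many users does a locally private test need on a large alphabet, and which mechanism gets by with that many?
\end{quote}

\subsection{Algorithms and results}

Each of $n$ users holds an independent sample from $p$. An identity test for a known $q$ on $[k]$ must reject with probability at most $\alpha$ if $p=q$, and accept with probability at most $\beta$ if $\dtv(p,q)>\gamma$. Uniformity testing is the case $q=\un$. Our upper bounds hold for all $q$, and our lower bounds hold for $q=\un$. Throughout, $\alpha,\beta\in(0,1/2)$ are fixed, $k\to\infty$, and $\gamma$ may depend on $k$. With $\Phi$ the standard normal distribution function, put
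\[
\tau=\sinh^2(\eps/2),\qquad z_\alpha=\Phi^{-1}(1-\alpha),\qquad z_*=z_\alpha+z_\beta .
\]
Note that $4\tau\sim\eps^2$ as $\eps\to0$. Our public-coin tests have the following form.

\begin{algorithm}[H]
\caption{Public-coin identity testing with a channel $V$ on $[m]$}\label{alg}
\begin{algorithmic}[1]
\State A small fraction of the users run \Raptor. Reject if $\|p-q\|_2$ appears to be very large.
\State The other users apply a public random hash $h\colon[k]\to[m]$, and report the result through $V$.
\State Accept if the centered histogram of these reports lies in a prescribed ellipsoid.
\end{algorithmic}
\end{algorithm}

Our main result is that, with $V$ drawn publicly from a suitable finite list, these tests are asymptotically optimal. The constant $T_\eps(\alpha,\beta)$ below is defined in Section~\ref{sec:gauss} and depends on neither $k$ nor $\gamma$.

\begin{result}[Public-coin sample complexity]\label{r:pub}
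Let $\limsup\gamma<1/2$. For every fixed $\eps>0$, the sample complexity of uniformity and identity testing with public-coin $\eps$-LDP mechanisms is
\[
\big(T_\eps(\alpha,\beta)+o(1)\big)\,\frac{k}{4\gamma^2\tau}.
\]
If $\eps\to0$, the same holds with $T_0(\alpha,\beta)$.
\end{result}

\begin{result}[The value of the constant]\label{r:val}\leavevmode
\begin{enumerate}
\item[(a)] $T_0\le T_\eps\le\cosh^2(\eps/2)\,T_0$. The value $T_0$ is approached by randomizing among tests that split the users evenly over $d$ random subsets and threshold a $\chi^2_d$ statistic.
\item[(b)] $T_\eps(\frac13,\frac13)=\frac{2\ln2}{\ln(3/2)}=3.419\ldots$ for $\eps=0$ and for $\eps=\ln2$. For all $\eps\le1$ it lies in $[3.41,3.53]$.
\item[(c)] As $\eps\to\infty$, $T_\eps(\alpha,\beta)\sim\sqrt{32/27}\,z_*e^{\eps/2}$. This is attained by randomized response on about $e^\eps/3$ hash values.
\item[(d)] For every fixed $\eps\ge0$, as $\delta\to0$, $T_\eps(\delta,\delta)\sim C_*\ln(1/\delta)$, where $C_*\approx25.5$ is given by~\eqref{eq:cstar}.
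\end{enumerate}
\end{result}

Without public coins the answer always has a closed form. It extends to independence testing, where $p$ is a distribution on $[k]\times[k]$ that is either a product or $\gamma$-far from all products.

\begin{result}[Private-coin sample complexity]\label{r:priv}
Let $\eps=O(1)$ and $\limsup\gamma<1/3$. Put $N=k$ for uniformity and identity testing, and $N=k^2$ for independence testing. The sample complexity with private-coin $\eps$-LDP mechanisms is
\[
\big(\sqrt2\,z_*+o(1)\big)\,\frac{N^{3/2}}{4\gamma^2\tau}.
\]
\end{result}

An exact lower bound also reveals a benefit of interaction that order-wise bounds hide.

\begin{result}[Two rounds beat public coins]\label{r:int}
For every $\eta>0$, every sufficiently large fixed $\eps$, and all large $k$, there is an $\eps$-LDP identity test with two rounds, in which each user speaks once, that uses at most $(1+\eta)z_*k/(\gamma^2e^{\eps/2})$ users.
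\end{result}

By Results~\ref{r:pub} and~\ref{r:val}(c), the best public-coin test has $\sqrt{32/27}\approx1.089$ in place of $1+\eta$. Table~\ref{tab} compares these results with earlier ones.

\begin{table}[ht]\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}\hline
&\textbf{This work}&\textbf{Previous}\\\hline
Identity, public coins, $\eps\to0$, errors $\frac13$&$3.419\,k/(\gamma^2\eps^2)$&$\Theta(k/(\gamma^2\eps^2))$ \cite{ACFT}\\\hline
Identity, public coins, $\eps\to\infty$&$1.089\,z_*k/(\gamma^2e^{\eps/2})$&$\Theta(k/(\gamma^2e^{\eps/2}))$ \cite{CL}\\\hline
Identity, private coins&$\sqrt2z_*k^{3/2}/(4\gamma^2\tau)$&$\Theta(k^{3/2}/(\gamma^2\eps^2))$ \cite{ACFT,ACT}\\\hline
Independence, private coins&$\sqrt2z_*k^{3}/(4\gamma^2\tau)$&$\Theta(k^{3}/(\gamma^2\eps^2))$ \cite{ACFST}\\\hline
\end{tabular}
\caption{Leading terms of the sample complexity. The last two rows assume $\eps=O(1)$.}\label{tab}
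\end{table}

\subsection{Proof techniques}

A channel enters our analysis through the spectrum of its information matrix. After random hashing, every alternative that survives the first step of Algorithm~\ref{alg} looks like a Gaussian perturbation plus an independent shift, and the shift can only help the test. Conversely, against random sign perturbations, any list of channels is asymptotically no better than the Gaussian experiment given by its average information matrix. We prove this by applying Jensen's inequality to finitely many draws from the prior. This avoids the usual $\chi^2$ bound, which loses the constant.

It remains to optimize over the spectra that privacy allows. For small $\eps$ only the trace is constrained, and the best spectrum has equal nonzero eigenvalues. For large $\eps$ the Frobenius norm is what matters, and we prove an asymptotically sharp bound on it.

With private coins the prior must be adapted to the channels without losing a constant in total variation distance. We draw its signs from the Gram--Schmidt walk of discrepancy theory. We then reveal the users in random order and bound the quadratic variation of the likelihood ratio.

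\paragraph{On the range of parameters.} The privacy parameter stays bounded as $k\to\infty$. The limits $\eps\to\infty$ and $\delta\to0$ are taken afterwards. For general $\eps$ the constant $T_\eps$ is variational, and we have no closed form for it. We do not determine the constant for interactive protocols, or for public-coin independence testing.

\subsection{Related prior work}

The closest work is~\cite{ACFT}. The private-coin lower bound was proved in~\cite{ACT}, which develops the information-matrix method, and the private-coin rate for independence in~\cite{ACFST}. Canonne and Lyu~\cite{CL} treat large $\eps$, using the hashing technique of~\cite{ACHST} for public coins. Sequential interaction does not improve the public-coin rate~\cite{AJM,BB,ACLST}. Our two-round test follows the estimate-then-correlate design of~\cite{BB}. Our private-coin lower bound shares with~\cite{ACLST} the idea of bounding a posterior mean by the information gathered so far. All these results hold up to constant factors.

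Exact constants are known for non-private uniformity testing~\cite{GP,Kip} and for locally private estimation~\cite{YB}, where $\tau$ and the trace bound of Lemma~\ref{lem:H} already appear in essence. Optimized unary encoding comes from~\cite{WBLJ}, who also show that $e^\eps+1$ hash values are best for frequency estimation. Gaboardi and Rogers~\cite{GR} compute the asymptotic power of $\chi^2$ tests for particular mechanisms on a fixed alphabet.

The trade-off between the number and the strength of Gaussian signal components is familiar in radar detection; see~\cite{DLV}. Our analysis of it perturbs two eigenvalues at a time, as~\cite{SB,AHT} do for the tail of a single Gaussian quadratic form.

\section{Notation and Preliminaries}

We write $\bar f$ for the mean of the entries of a vector $f$, $f_B$ for its restriction to $B$, and $\|f\|$ for its Euclidean norm. Convergence in law is denoted by $\Rightarrow$. Put $\kappa=e^\eps-1$, so that $\tau=\kappa^2/(4e^\eps)$.

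\subsection{Local differential privacy and the information matrix}

A channel $W$ is $\eps$-LDP if $W(\cdot\mid x)\le e^\eps W(\cdot\mid x')$ for all $x,x'$. In a \emph{private-coin} mechanism, user $i$ applies a fixed $\eps$-LDP channel $W_i$. In a \emph{public-coin} mechanism the list $(W_i)$ is random, independent of the data, and known to the curator. An $\eps$-LDP channel on a finite set is a post-processing of one with finitely many outputs~\cite{KOV}, so our lower bounds may assume finite outputs.

For $W$ on $[m]$, let $\bar W(y)=\frac1m\sum_xW(y\mid x)$ and $r_y(x)=W(y\mid x)/\bar W(y)$. The \emph{information matrix} is
\[
H(W)=\frac1m\sum_y\bar W(y)\,(r_y-\one)(r_y-\one)^{\top}.
\]
For a uniform input $X$ with output $Y$, we have $f^\top H(W)f=m\operatorname{Var}(\E[f(X)\mid Y])$. Hence $0\preceq H(W)\preceq I$ and $H(W)\one=0$.

\begin{lemma}\label{lem:H}
If $W$ is $\eps$-LDP, then $\|r_y-\one\|_\infty\le\kappa$ and $\|r_y-\one\|^2\le m\tau$ for all $y$, and
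\[
\tr H(W)\le\tau,\qquad \tr H(W)^2\le\tfrac{27}{256}\,\kappa .
\]
\end{lemma}
\begin{proof}
The first bound is immediate. Write $W(y\mid x)=a_y(1+\kappa f_y(x))$ with $a_y>0$ and $f_y\in[0,1]^m$, and put $s_y=\kappa\bar f_y$. Then $r_y-\one=\kappa(f_y-\bar f_y\one)/(1+s_y)$, so by the AM--GM inequality
\begin{equation}\label{eq:trace}
\frac{\|r_y-\one\|^2}{m}\le\frac{\kappa^2\bar f_y(1-\bar f_y)}{(1-\bar f_y+e^\eps\bar f_y)^2}\le\tau .
\end{equation}
Averaging over $y$ bounds the trace.

Next, $H(W)$ is the compression to $\one^\perp$ of $\frac1m\sum_y\frac{a_y\kappa^2}{1+s_y}f_yf_y^\top$. Let $w=1-\sum_ya_y$, so that $\sum_ya_y\kappa f_y=w\one$. The numbers $c_{yy'}=\ip{f_y}{f_{y'}}/m$ satisfy $0\le c_{yy'}\le\bar f_y$ and $\sum_{y'}a_{y'}\kappa c_{yy'}=w\bar f_y$. By AM--GM and symmetry in $y,y'$,
\[
\tr H(W)^2\le\sum_{y,y'}\frac{a_ya_{y'}\kappa^4c_{yy'}^2}{(1+s_y)(1+s_{y'})}
\le\sum_{y,y'}\frac{a_ya_{y'}\kappa^4c_{yy'}^2}{(1+s_y)^2}
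\le\kappa w\sum_ya_y\omega_y^2,
\]
where $\omega_y=s_y/(1+s_y)$. Since $a_y=\bar W(y)(1-\omega_y)$, under $\bar W$ we have $\E\omega=w$, and the last sum is $\E[\omega^2(1-\omega)]$. The identity
\[
\tfrac3{16}(\tfrac32-\omega)-\omega^2(1-\omega)=(\omega-\tfrac34)^2(\omega+\tfrac12)
\]
now gives $\tr H(W)^2\le\frac3{16}\kappa w(\frac32-w)\le\frac{27}{256}\kappa$.
\end{proof}

\subsection{Existing LDP mechanisms}\label{sec:mech}

\paragraph{Randomized response.} On $[D]$, it outputs the input with probability $e^\eps/(\kappa+D)$ and each other symbol with probability $1/(\kappa+D)$. Its information matrix has $D-1$ nonzero eigenvalues, all equal to $\kappa^2/(\kappa+D)^2$.

\paragraph{\Raptor{} with $d$ subsets.} Fix positive weights $\lambda_1,\dots,\lambda_d$ with sum $1$. On input $a\in\{\pm1\}^d$, draw $J\sim\lambda$ and output $J$ with the binary randomized response of $a_J$. Here $r_{(j,y)}(a)=1+\tanh(\eps/2)\,ya_j$, so the nonzero eigenvalues are $\lambda_j\tanh^2(\eps/2)$. A random hash into $\{\pm1\}^d$ is the same as $d$ random subsets.

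\paragraph{Optimized unary encoding.} On input $x\in[m]$, output $m$ independent bits. Bit $x$ has mean $1/2$ and the others have mean $b_\eps=1/(e^\eps+1)$. By symmetry the $m-1$ nonzero eigenvalues are equal. Their sum tends to $\tau$ as $m\to\infty$: we may take $f_y=y$, and~\eqref{eq:trace} is an equality when $\bar y=b_\eps$.

\subsection{A Gaussian testing problem}\label{sec:gauss}

Let $\cS_0$ be the set of nonincreasing nonnegative sequences with sum at most $1$. Since $\lambda_j\le1/j$ on $\cS_0$, this set is compact in $\ell_2$. For $\eps>0$, let $\cS_\eps$ be the $\ell_2$ closure of the set of spectra of $H(W)/\tau$, over all $\eps$-LDP channels on finite alphabets. Finitely supported probability vectors are dense in $\cS_0$. So Lemma~\ref{lem:H} and the \Raptor{} channels give
\begin{equation}\label{eq:sandwich}
\cosh^{-2}(\eps/2)\,\cS_0\subseteq\cS_\eps\subseteq\cS_0 .
\end{equation}

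For a summable $\lambda\ge0$, let $P_\lambda=\bigotimes_j\cN(0,1+\lambda_j)$ and $L_\lambda=dP_\lambda/dP_0$. Pinsker's inequality gives
\begin{equation}\label{eq:tv}
\dtv(P_\lambda,P_{\lambda'})\le\tfrac12\|\lambda-\lambda'\|.
\end{equation}
For $\eps\ge0$ define
\[
G_c(\lambda)=\E_{P_0}(L_\lambda-c)_+,\qquad
\Pi_\eps(t,\alpha)=\inf_{c>0}\Big\{c\alpha+\max_{\lambda\in\cS_\eps}G_c(t\lambda)\Big\}.
\]

\begin{lemma}\label{lem:Pi}
$\Pi_\eps(t,\alpha)$ is the largest power of a level-$\alpha$ rule that randomizes among finitely many Neyman--Pearson tests, each of $P_0$ against some $P_{t\lambda}$ with $\lambda\in\cS_\eps$. It is concave in $\alpha$. As a function of $t$ it increases continuously and strictly from $\alpha$ to $1$.
\end{lemma}
\begin{proof}
By~\eqref{eq:tv}, the (level, power) pairs of these tests form a compact subset of the plane. Also $G_c(t\lambda)$ is the maximum of $\text{power}-c\cdot\text{level}$ for the given $\lambda$. So $\Pi_\eps(t,\cdot)$ is the upper boundary of the convex hull of that set. Continuity in $t$ follows from~\eqref{eq:tv}, and the limit is $1$ because $\cS_\eps\ne\{0\}$.

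For $t>0$, an optimal rule uses some test with $\lambda\ne0$ and level in $(0,1)$. Such a test accepts on a region $\{\sum_jw_jy_j^2\le s\}$ with $w_j\ge0$ and $w_1>0$. With the region held fixed, its power increases strictly with $t$. The other tests do not lose power.
\end{proof}

We define $T_\eps(\alpha,\beta)$ as the unique $t$ with $\Pi_\eps(t,\alpha)=1-\beta$.

\section{Locally Private Identity Testing with Optimal Constants}

\subsection{A private-coin test}

Let the alphabet have size $N$, let $\eps=O(1)$, and suppose that
\begin{equation}\label{eq:nu}
4n\gamma^2\tau/N^{3/2}\to\sqrt2\,\nu\in(0,\infty).
\end{equation}
User $i$ sends the optimized unary encoding $Y_i$ of their sample. The curator forms $\hat v_i=(Y_i-b_\eps\one)/(\frac12-b_\eps)$, which has mean $p$. For $B\subseteq[N]$ put
\[
S(B,q)=\frac{\sqrt2\,\tau}{n\sqrt N}\sum_{i<j}\ip{(\hat v_i-q)_B}{(\hat v_j-q)_B}.
\]

\begin{lemma}\label{lem:U}
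For any sequences $p,q,B$ with $|B|\sim N$, we have $S(B,q)=\mu+\zeta+O_P(\sqrt\mu\,N^{-1/4})$, where $\zeta\Rightarrow\cN(0,1)$ and $\mu=(\nu+o(1))N\|(p-q)_B\|^2/(4\gamma^2)$.
\end{lemma}
\begin{proof}
Let $V_i=\sqrt\tau(\hat v_i-p)_B$. Its covariance $C$ is the $B\times B$ block of $I+\tau(2\operatorname{diag}(p)-pp^\top)$. Since $C-I\succeq0$ has trace at most $2\tau$, we get $\|C\|_{\rm op}=O(1)$ and $\tr C^2\sim\tr C^4\sim N$.

Expand $S(B,q)$ in the $V_i$. The constant term is $\mu=(n-1)\tau\|(p-q)_B\|^2/\sqrt{2N}$. The linear term has variance $O(\mu/\sqrt N)$. The quadratic term is $\zeta=\frac{\sqrt2}{n\sqrt N}\sum_{i<j}\ip{V_i}{V_j}$, whose variance tends to $1$. By Hall's theorem on degenerate U-statistics~\cite[Theorem 1]{Hall}, it is asymptotically normal if
\[
\tr C^4+n^{-1}\E\ip{V_1}{V_2}^4=o\big((\tr C^2)^2\big).
\]
Given the two samples, $\ip{V_1}{V_2}$ is a sum of $|B|$ independent bounded terms with total mean $O(1)$. Its fourth moment is therefore $O(N^2)$, and the condition holds.
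\end{proof}

If $\dtv(p,q)>\gamma$, then $N\|p-q\|^2\ge4\gamma^2$. So for $\nu>z_*$ and large $N$, rejecting when $S([N],q)>z_\alpha+(\nu-z_*)/2$ is a valid test. This is the upper bound of Result~\ref{r:priv} for identity.

\subsection{A public-coin test}\label{sec:pubup}

\begin{lemma}\label{lem:hash}
Let $\Delta\in\R^k$ satisfy $\sum_x\Delta_x=0$, $\|\Delta\|_1\ge2\gamma$ and $\|\Delta\|^2=O(\gamma^2/k)$. Let $h\colon[k]\to[m]$ be uniformly random, with $m$ fixed, and put
\[
\mu_a=\frac{\sqrt{km}}{2\gamma}\sum_{x:\,h(x)=a}\Delta_x .
\]
Along a subsequence, $\mu\Rightarrow g+g'$, where $g$ is a standard Gaussian vector on $\one^\perp\subseteq\R^m$ and $g'$ is some random vector independent of $g$.
\end{lemma}
\begin{proof}
We have $\mu=\frac{\sqrt k}{2\gamma}\sum_x\Delta_x\xi_x$, where $\xi_x=\sqrt m(\delta_{h(x)}-\one/m)$. The $\xi_x$ are i.i.d., bounded and centered, with identity covariance on $\one^\perp$.

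Call $x$ small if $|\Delta_x|\le\gamma k^{-3/4}$. The other coordinates have $\ell_1$ mass at most $\|\Delta\|^2k^{3/4}/\gamma=o(\gamma)$. By Cauchy--Schwarz, the bounded quantity $\frac{k}{4\gamma^2}\sum_{x\text{ small}}\Delta_x^2$ has a subsequential limit $s\ge1$. By Lindeberg's theorem, the small coordinates contribute a Gaussian vector of variance $s$ in the limit. The contribution of the others is tight and independent of it. Absorb its subsequential limit and the excess variance $s-1$ into $g'$.
\end{proof}

\begin{theorem}\label{thm:up}
Let $V$ be a fixed $\eps$-LDP channel on $[m]$, or a \Raptor{} channel with fixed weights and $\eps\to0$. Let $\lambda\in\R^d$ list the limiting nonzero eigenvalues of $H(V)/\tau$, and let $A\subseteq\R^d$ be symmetric and convex. Suppose $4n\gamma^2\tau/k\to t\in(0,\infty)$. For every $\eta>0$ there is a public-coin identity test with at most $(1+\eta)n$ users whose two error probabilities are at most
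\[
1-P_0(A)+\eta+o(1)\qquad\text{and}\qquad P_{t\lambda}(A)+\eta+o(1).
\]
\end{theorem}
\begin{proof}
As in~\cite{DK}, each user first replaces $x$ by one of $1+\lfloor\sqrt k\,q(x)\rfloor$ copies, chosen uniformly. This preserves $\dtv(p,q)$ and privacy, and adds at most $\sqrt k$ symbols. We may thus assume $\|q\|_\infty\to0$. Put $\Delta=p-q$.

\emph{Screening.} Choose $J$ with $(11/12)^J\le\eta$, and draw public uniform vectors $s^1,\dots,s^J\in\{\pm1\}^k$. For each $j$, a separate group of $\lfloor\eta n/J\rfloor$ users sends $s^j(X)$ by randomized response. This gives an unbiased estimate of $\ip{s^j}{\Delta}$ with variance $O(\gamma^2/k)$. Reject if some estimate exceeds $K\gamma/\sqrt k$ in absolute value. For a large constant $K$, this has probability at most $\eta$ when $p=q$. By the Paley--Zygmund inequality, $\ip{s^j}{\Delta}^2\ge\|\Delta\|^2/2$ with probability at least $1/12$. So if $k\|\Delta\|^2/\gamma^2\to\infty$, we reject with probability at least $1-\eta-o(1)$.

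Passing to subsequences, it remains to treat $\|\Delta\|^2=O(\gamma^2/k)$. Then $\|p\|\to0$, so the law of $h(X)$ given $h$ tends in probability to the uniform law on $[m]$.

\emph{Main test.} Let $e_1,\dots,e_d$ be orthonormal eigenvectors of $H(V)$ with eigenvalues $\sigma_j>0$, and put $\psi_j(y)=\ip{e_j}{r_y-\one}/\sqrt{m\sigma_j}$. These functions are centered and orthonormal under $\bar V$, and the mean of $\psi_j$ on input $a$ is $\sqrt{m\sigma_j}\,e_j(a)$. They are uniformly bounded, since for \Raptor{} they can be chosen independent of $\eps$. The $n$ remaining users send $Y_i\sim V(\cdot\mid h(X_i))$, and the curator accepts if $Z\in A$, where
\[
Z_j=\frac1{\sqrt n}\sum_{i=1}^n\big(\psi_j(Y_i)-\E_q[\psi_j(Y_i)\mid h]\big).
\]
Given $h$, the vector $Z-\E[Z\mid h]$ is asymptotically standard normal, and $\E[Z_j\mid h]=(\sqrt{t\lambda_j}+o(1))\ip{e_j}{\mu}$ with $\mu$ as in Lemma~\ref{lem:hash}. If $p=q$, then $Z\Rightarrow P_0$. If $\dtv(p,q)>\gamma$, the subsequential limit of $Z$ is $P_{t\lambda}$ shifted by an independent vector. By Anderson's inequality, a shift cannot increase the centered Gaussian measure of a symmetric convex set.
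\end{proof}

Now let $t>T_\eps(\alpha,\beta)$. By Lemma~\ref{lem:Pi}, some finite mixture of Neyman--Pearson tests has level below $\alpha$ and power above $1-\beta$. By~\eqref{eq:tv} we may take its spectra from actual channels, or from \Raptor{} weights in the case of $T_0$. Its acceptance regions are symmetric and convex. Choose among these tests with public coins, and apply Theorem~\ref{thm:up} with small $\eta$. This proves the upper bound of Result~\ref{r:pub}.

\subsection{A two-round test}

\begin{proof}[Proof of Result~\ref{r:int}]
Fix $\nu>z_*$. Let $n\sim\nu k/(\gamma^2e^{\eps/2})$ be even, and let $D=\lceil e^\eps\rceil$. Split symbols and screen as above, and draw $h\colon[k]\to[D]$.

In the first round, $n/2$ users send $h(X)$ by randomized response. Let $Z\in\R^D$ be $\sqrt{2D/n}$ times the histogram of their reports, centered at its mean under $q$ given $h$. Reject at once if $\|Z\|_\infty>\eps^{3/4}$ or $\|Z\|^2>(1+1/\eps)D$.

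Otherwise, each of the other $n/2$ users sends $Z_{h(X)}$ plus Laplace noise of scale $2\eps^{-1/4}$, which is $\eps$-LDP. Let $S$ be $\sqrt{2/n}$ times the sum of these messages, centered under $q$. Reject if $S>z_\alpha+(\nu-z_*)/2$.

First let $k\to\infty$. Put $a^2=2\nu e^{-\eps/2}$ and $w=\kappa/(\kappa+D)$. Let $\mu$ be $0$ under the null, and otherwise the limit in Lemma~\ref{lem:hash}. By the central limit theorem, the limiting law is
\[
Z=wa\mu+g_1,\qquad S=\frac{a\ip{\mu}{Z}}{\sqrt D}+\Big(\frac{\|Z\|^2}{D}+\frac8{\sqrt\eps}\Big)^{1/2}g_2,
\]
where $g_1$ and $g_2$ are standard Gaussian on $\one^\perp$ and $\R$, independent of each other and of $\mu$.

Now let $\eps\to\infty$. Under the null, an immediate rejection has probability $o(1)$. Whenever the second round is run, the coefficient of $g_2$ is at most $1+o(1)$. Under every alternative, Anderson's inequality shows that $\|\mu\|^2$ stochastically dominates $\chi^2_{D-1}$. So, uniformly over alternatives and with probability $1-o(1)$, we have $a\|\mu\|\to\infty$ and
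\[
a\ip{\mu}{Z}/\sqrt D\ge(1-o(1))\,wa^2\sqrt D=\nu-o(1).
\]
The two errors therefore stay below $\alpha$ and $\beta$ by a fixed margin, which absorbs the screening error. Taking $\nu$ close to $z_*$ completes the proof.
\end{proof}

\section{Proofs of Optimality: Lower Bounds for Uniformity Testing}

Fix $\eps$-LDP channels $W_1,\dots,W_n$. Put $H_i=H(W_i)$ and $\bar H=\frac1n\sum_iH_i$. This is the information matrix of the channel that picks $i$ uniformly and outputs $(i,W_i(x))$. Let $\E_0$ denote expectation when $p=\un$.

Given a prior on distributions $p_\theta$, let $L_\theta$ be the likelihood ratio of the messages against the null, and $L=\E_\theta L_\theta$. For every $c>0$, a level-$\alpha$ test has average power at most
\begin{equation}\label{eq:np}
c\alpha+\E_0(L-c)_+=c\alpha+1-c+\E_0(c-L)_+ .
\end{equation}

\subsection{Lower bound for public-coin mechanisms}

Fix a small $\eta>0$ so that $\rho=2\gamma(1+\eta)$ stays bounded away from $1$. For $\theta$ uniform on $\{\pm1\}^k$, let
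\[
p_\theta(x)=\frac{1+\rho\theta_x}{k(1+\rho\bar\theta)} .
\]
Then $\dtv(p_\theta,\un)=\rho(1-\bar\theta^2)/(2(1+\rho\bar\theta))$, which exceeds $\gamma$ with probability $1-o(1)$.

\begin{theorem}\label{thm:low}
Suppose $n\rho^2\tau/k\to t\in(0,\infty)$. For every $c>0$, uniformly over the channels,
\[
\E_0(L-c)_+\le\max_{\lambda\in\cS_\eps}G_c(t\lambda)+o(1).
\]
If $\eps\to0$, this holds with $\cS_0$.
\end{theorem}
\begin{proof}
Let $v_i=\frac\rho k(r_{Y_i}-\one)$, computed with $W_i$. Then $L_\theta=\prod_i\big(1+\ip{\theta}{v_i}/(1+\rho\bar\theta)\big)$. Under the null the $v_i$ are independent and centered, with total covariance $\Sigma=n\rho^2\bar H/k$. By Lemma~\ref{lem:H},
\[
\|v_i\|^2=O(1/n),\qquad \tr\Sigma=O(1),\qquad \max_x\Sigma_{xx}=O(1/k).
\]
Take any sequence of channel lists. Pass to a subsequence along which the ordered eigenvalues $\sigma_j$ of $\Sigma$ tend to $t\lambda_j$ for some $\lambda\in\cS_\eps$, and $\tr\Sigma\to t\sum_j\lambda_j+\sigma_\infty$ with $\sigma_\infty\ge0$.

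Fix $R$, draw $\theta^1,\dots,\theta^R$ independently from the prior, and put $C_{ab}=\ip{\theta^a}{\Sigma\theta^b}$. We claim that
\begin{equation}\label{eq:gram}
(C_{ab})_{a,b}\Rightarrow\Big(t\sum_j\lambda_jg_j^ag_j^b+\sigma_\infty\one_{\{a=b\}}\Big)_{a,b},
\end{equation}
with i.i.d.\ standard normal $g^a_j$. The orthonormal eigenvectors $e_j$ of $\Sigma$ satisfy $\sigma_je_j(x)^2\le\Sigma_{xx}$. So $\|e_j\|_\infty\to0$ when $\lambda_j>0$, and the corresponding $\ip{e_j}{\theta^a}$ converge jointly to independent standard normals. A fixed index with $\lambda_j=0$ contributes $o_P(1)$. The indices $j>J$ contribute to $C_{ab}$ a term with mean $\one_{\{a=b\}}\sum_{j>J}\sigma_j$ and variance at most $2\sum_{j>J}\sigma_j^2=O(1/J)$. Letting $J\to\infty$ proves~\eqref{eq:gram}.

Put $\xi^a_i=\ip{\theta^a}{v_i}/(1+\rho\bar\theta^a)$. Given the $\theta^a$, these variables are centered and independent over $i$. Averaging also over $\theta^a$ gives $\E\sum_i(\xi_i^a)^4=O(\sum_i\E_0\|v_i\|^4)=O(1/n)$. Hence $\max_i|\xi^a_i|\to0$ and $\sum_i(\xi_i^a)^2-C_{aa}\to0$ in probability, so that
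\[
\ln L_{\theta^a}=\sum_i\xi_i^a-\tfrac12C_{aa}+o_P(1).
\]
By the conditional Lyapunov theorem and~\eqref{eq:gram}, $(\ln L_{\theta^a})_a\Rightarrow(\ell_a)_a$, where
\[
\ell_a=\sum_j\Big(\sqrt{t\lambda_j}\,g_j^ay_j-\tfrac12t\lambda_j(g^a_j)^2\Big)+\sqrt{\sigma_\infty}\,y'_a-\tfrac12\sigma_\infty
\]
and the $y_j,y'_a$ are further independent standard normals. Given $y=(y_j)$, the $e^{\ell_a}$ are i.i.d.\ with mean $L_{t\lambda}(y)$. By Jensen's inequality,
\[
\E_0(c-L)_+\le\E\Big(c-\frac1R\sum_aL_{\theta^a}\Big)_+\longrightarrow\E\Big(c-\frac1R\sum_ae^{\ell_a}\Big)_+ .
\]
As $R\to\infty$, the right side tends to $\E_{P_0}(c-L_{t\lambda})_+=G_c(t\lambda)-1+c$.
\end{proof}

The prior does not depend on the channels, so we may average over the public coins in~\eqref{eq:np}. Every public-coin test of level $\alpha$ thus has worst-case power at most $\Pi_\eps(t,\alpha)+o(1)$. This is below $1-\beta$ when $t<T_\eps(\alpha,\beta)$. Since $\eta$ is arbitrary, Result~\ref{r:pub} follows.

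\subsection{Lower bound for private-coin mechanisms}\label{sec:privlow}

We use two published results. The first is the sharp analysis in~\cite{HSSZ} of the Gram--Schmidt walk~\cite{BDGL}. The second is the matrix Chernoff bound without replacement~\cite[Theorem 2.2]{Tropp}.

\begin{fact}\label{f:gs}
For vectors $b_1,\dots,b_N$ of norm at most $1$, there are random signs $\sigma_x$ such that $\E\exp\ip{a}{\sum_x\sigma_xb_x}\le e^{\|a\|^2/2}$ for all $a$.
\end{fact}

\begin{fact}\label{f:ch}
Consider finitely many $N\times N$ positive semidefinite matrices with average $I$ and operator norms at most $K$. For $\eta\le1$, the average of $r$ of them, drawn without replacement, has norm above $1+\eta$ with probability at most $Ne^{-\eta^2r/(3K)}$.
\end{fact}

Let the alphabet have size $N$, with $\eps=O(1)$ and $\limsup\gamma<1/3$, and assume~\eqref{eq:nu}. In particular $n=\Omega(N^{3/2})$. Fix a small $\eta>0$ so that $\rho=2\gamma(1+2\eta)$ stays bounded away from $2/3$. Implicit constants may depend on $\eta$.

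\paragraph{The prior.} Put
\[
A_j=\frac{(N/\tau)H_j+\eta I}{1+\eta},\qquad A=\frac1n\sum_jA_j,\qquad m_x=\min\{\tfrac32,A_{xx}^{-1/2}\}.
\]
Since $\tr A\le N$ and $m_x\ge\frac32-\frac12A_{xx}$, we have $\bar m\ge1$. Apply Fact~\ref{f:gs} to the columns of $A^{1/2}$, with column $x$ scaled by $m_x$. Put $\theta_x=m_x\sigma_x$ and $w=A^{1/2}\theta$. Then $w$ is $1$-subgaussian, and $\theta$ is $O(1)$-subgaussian because $A\succeq\eta I/2$.

Integrating the bound of Fact~\ref{f:gs} over a Gaussian $a$ gives $\E e^{s\|w\|^2/2}\le(1-s)^{-N/2}$ for $0<s<1$. So the event
\[
\|w\|^2\le(1+\eta)N,\qquad|\bar\theta|\le N^{-1/4}
\]
has probability $1-o(1)$. Our prior is the law of $\theta$ conditioned on this event. For large $N$ it satisfies
\begin{equation}\label{eq:subg}
\E e^{\ip{a}{w}}\le2e^{\|a\|^2/2}\quad\text{for all }a .
\end{equation}
Let $p_\theta(x)=(1+\rho(\theta_x-\bar\theta))/N$. For large $N$ this is a distribution, and $\|p_\theta-\un\|_1\ge\rho(1-N^{-1/4})>2\gamma$.

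\begin{theorem}\label{thm:privlow}
Under this prior, every level-$\alpha$ test has average power at most $\Phi(\nu'-z_\alpha)+o(1)$, where $\nu'=(1+2\eta)^4\nu$.
\end{theorem}
\begin{proof}
Let $v_j=\frac\rho N(r_{Y_j}-\one)$ and $\xi_j=\ip{\theta}{v_j}$. Message $j$ has likelihood ratio $1+\xi_j\in[e^{-\eps},e^\eps]$. Put
\[
\Lambda=n\rho^2\tau/N\sim(1+2\eta)^2\nu\sqrt{2N},
\]
so that $\|v_j\|^2\le\Lambda/n=O(1/N)$.

Reveal the users in uniformly random order. Let $\cF_i$ record the first $i$ users and their messages. Write $\E_1$ for expectation under the mixture, $L_i$ for its likelihood ratio on $\cF_i$, $\hat\theta_i=\E_1[\theta\mid\cF_i]$, and $\hat w_i=A^{1/2}\hat\theta_i$. If $j$ is the next user, then $L_{i+1}/L_i=1+\ip{\hat\theta_i}{v_j}$. Under the null, this ratio has conditional mean $1$ and conditional variance
\[
s_i=\frac{\rho^2}{N}\ip{\hat\theta_i}{H_{>i}\hat\theta_i},
\]
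where $H_{>i}$ is the average of $H_j$ over the remaining users.

\emph{Step 1: the posterior mean.} Let $\ell_i$ be the sum of $\ln(1+\xi_j)$ over the first $i$ users. The relative entropy of the posterior from the prior is $\E_1[\ell_i\mid\cF_i]-\ln L_i$. The Donsker--Varadhan inequality, with~\eqref{eq:subg} at $a=\hat w_i$, gives
\[
\tfrac12\|\hat w_i\|^2\le\E_1[\ell_i\mid\cF_i]-\ln L_i+\ln2 .
\]
Here $\E_1(-\ln L_i)_+\le\E_1[1/L_i]=1$.

For fixed $\theta$, the mean of $\ln(1+\xi_j)$ under $p_\theta$ is nonnegative. It is at most $\frac12\E_0\xi_j^2+\frac12\E_0|\xi_j|^3$, because $(1+x)\ln(1+x)\le x+\frac12x^2+\frac12|x|^3$. Moreover
\[
\sum_j\E_0\xi_j^2=\frac{n\rho^2}{N}\ip{\theta}{\bar H\theta}\le(1+\eta)^2\Lambda,
\qquad
\E_\theta\sum_j\E_0|\xi_j|^3=O(\Lambda^{3/2}/\sqrt n)=O(1),
\]
the latter because $\theta$ is subgaussian. The indicators of being among the first $i$ users are negatively correlated, and the summands have nonnegative means. Hence $\operatorname{Var}_1(\ell_i\mid\theta)\le\sum_j\E_1[\ln^2(1+\xi_j)\mid\theta]=O(\Lambda)$. Combining these bounds, uniformly in $i$,
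\begin{equation}\label{eq:post}
\E_1\Big(\|\hat w_i\|^2-(1+\eta)^2\tfrac in\Lambda\Big)_+=O(\sqrt\Lambda).
\end{equation}

\emph{Step 2: the quadratic variation.} The matrices $A^{-1/2}A_jA^{-1/2}$ have average $I$ and norm $O(N)$. Apply Fact~\ref{f:ch} to the last $r$ users, and sum over $r\ge n_0=\lceil N^{5/4}\rceil$. For $r<n_0$, bound their sum by the sum over the last $n_0$ users. With probability $1-o(1)$, for all $i<n$,
\[
s_i\le(1+\eta)^2\,\omega_i\,\frac{\Lambda}{nN}\|\hat w_i\|^2,\qquad\omega_i=\max\Big\{1,\frac{n_0}{n-i}\Big\}.
\]
We have $\sum_i(\omega_i-1)=O(n_0\ln n_0)=o(n)$. So under the mixture,~\eqref{eq:post} gives
\[
\sum_is_i\le(1+\eta)^4\frac{\Lambda^2}{2N}+o_P(1),
\]
which is below $\nu'^2$ with probability $1-o(1)$. Also $\hat w_i$ is a martingale under the mixture, with $\E_1\|\hat w_n\|^2=O(\sqrt N)$. By Doob's inequality, $\max_i\|\hat w_i\|\le N^{1/3}$ with probability $1-o(1)$.

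\emph{Step 3: the Gaussian limit.} Let $i_*$ be the first $i<n$ with $s_0+\dots+s_i>\nu'^2$ or $\|\hat w_i\|>N^{1/3}$, and let $i_*=n$ if there is none. Under the mixture, $i_*=n$ with probability $1-o(1)$. The average power is therefore at most $c\alpha+\E_0(L_{i_*}-c)_++o(1)$.

Under the null, $L_{i_*}$ is a product of factors $1+\zeta_i$. The $\zeta_i$ are martingale differences of size $O(N^{-1/6})$ with total conditional variance at most $\nu'^2$. Append factors $1\pm\delta$, with fair independent signs and $\delta\le N^{-1/6}$, until the total is exactly $\nu'^2$. Call the product $\tilde L$. Jensen's inequality gives $\E_0(L_{i_*}-c)_+\le\E_0(\tilde L-c)_+$, and the martingale central limit theorem gives $\ln\tilde L\Rightarrow\cN(-\nu'^2/2,\nu'^2)$.

Since $\E_0\tilde L=1$, the bound converges to the value of~\eqref{eq:np} for testing $\cN(0,1)$ against $\cN(\nu',1)$. Its infimum over $c$ is $\Phi(\nu'-z_\alpha)$.
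\end{proof}

If $\nu<z_*$ and $\eta$ is small, then $\Phi(\nu'-z_\alpha)<1-\beta$. This proves Result~\ref{r:priv} for uniformity and identity.

\section{Evaluating the Public-Coin Constant}

We now prove Result~\ref{r:val}. Let $\lambda^{t,d}$ have $d$ entries equal to $t/d$ and all others zero. The next theorem is proved in Appendix~\ref{app}.

\begin{theorem}\label{thm:flat}
For all $t,c>0$ and $J\ge1$, the maximum of $G_c$ on $\{\lambda\in\R_+^J:\sum_j\lambda_j=t\}$ is attained at some $\lambda^{t,d}$. If $d\ge2$, then
\begin{equation}\label{eq:d}
2\ln c+d\ln(1+t/d)\le\frac{t^2(d+2)}{d(d+t)} .
\end{equation}
\end{theorem}

\paragraph{Part (a).} The inequalities follow from~\eqref{eq:sandwich}. By Theorem~\ref{thm:flat} and density, $\max_{\lambda\in\cS_0}G_c(t\lambda)=\sup_dG_c(\lambda^{t,d})$. The Neyman--Pearson tests for $\lambda^{t,d}$ are $\chi^2_d$ tests, and \Raptor{} with $d$ equal weights realizes them.

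\paragraph{Part (b).} Let $t=2\ln2/\ln(3/2)$ and $c=2/(1+t/2)=0.7381\ldots$ Write $\bar F_d$ for the tail function of $\chi^2_d$. Then
\[
G_c(\lambda^{t,d})=\bar F_d(y)-c\,\bar F_d\big((1+t/d)y\big),\qquad y=\frac dt\big(2\ln c+d\ln(1+t/d)\big).
\]
For $d=2$ the two tails are exactly $2/3$ and $1/3$, so $\Pi_0(t,\frac13)\ge\frac23$.

The left side of~\eqref{eq:d} increases with $d$ and the right side decreases. At $d=5$ they are $1.998$ and $1.944$ to three decimals, so a maximizer has $d\le4$. To three decimals, the values of $G_c(\lambda^{t,d})$ for $d=1,2,3,4$ are
\[
0.401,\qquad0.421,\qquad0.416,\qquad0.407 .
\]
The maximum is thus $\frac23-\frac c3$, at $d=2$. Hence $\Pi_0(t,\frac13)\le\frac23$, and $T_0(\frac13,\frac13)=t$.

\Raptor{} with two equal weights and ternary randomized response each have two equal nonzero eigenvalues. From Section~\ref{sec:mech},
\[
t\le T_\eps(\tfrac13,\tfrac13)\le t\cdot\min\Big\{\frac{(e^\eps+1)^2}{4e^\eps},\frac{(e^\eps+2)^2}{8e^\eps}\Big\}.
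\]
The minimum equals $1$ at $\eps=\ln2$. On $[0,1]$ it is largest at $e^\eps=\sqrt2$, where it is below $1.031$.

\paragraph{Part (c).} Fix $\nu>0$ and let $t=\sqrt{32/27}\,\nu e^{\eps/2}$. For $\lambda\in\cS_\eps$, the bound $H(W)\preceq I$ and Lemma~\ref{lem:H} give
\[
t\lambda_1\le t/\tau\to0,\qquad\tfrac12\|t\lambda\|^2\le\frac{27\kappa t^2}{512\tau^2}\to\nu^2 .
\]
If $\frac12\|t\lambda\|^2\to\sigma^2$ along a sequence, then $\ln L_{t\lambda}\Rightarrow\cN(-\sigma^2/2,\sigma^2)$ under $P_0$, by Lyapunov's theorem. Hence $\limsup\Pi_\eps(t,\alpha)\le\Phi(\nu-z_\alpha)$. Randomized response with $D=\lceil\kappa/3\rceil$ has $\tr H^2=(D-1)\kappa^4/(\kappa+D)^4\sim27\kappa/256$, so it attains this limit. The limit crosses $1-\beta$ at $\nu=z_*$.

\paragraph{Part (d).} For $s>0$ put $x=\ln(1+s)/s$ and $I(s)=\frac12(x-1-\ln x)$. Define
\begin{equation}\label{eq:cstar}
C_*=\min_{s>0}s/I(s).
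\end{equation}
With $d$ eigenvalues equal to $s$, the likelihood ratio test at $c=1$ has errors $\Pr[\chi_d^2>d(1+s)x]$ and $\Pr[\chi^2_d\le dx]$. Chernoff's bound makes both at most $e^{-dI(s)}$. For the upper bound, take the minimizing $s$, $d=\lceil\ln(1/\delta)/I(s)\rceil$, and optimized unary encoding on $d+1$ symbols.

Conversely, $t=T_0(\delta,\delta)$ satisfies $2\delta\ge\inf_d(1-G_1(\lambda^{t,d}))$. For $d\ge t^2$, \eqref{eq:tv} gives $1-G_1(\lambda^{t,d})\ge\frac12$. For $d<t^2$ and $s=t/d$, Stirling's formula gives
\[
1-G_1(\lambda^{t,d})\ge\Pr[\chi_d^2\le dx]\ge\frac{(dx/2)^{d/2}e^{-dx/2}}{\Gamma(d/2+1)}=\Omega\big(d^{-1/2}e^{-dI(s)}\big)=\Omega\big(t^{-1}e^{-t/C_*}\big).
\]
So $T_\eps\ge T_0\ge(C_*-o(1))\ln(1/\delta)$.\qed

\section{Independence Testing}

Here $N=k^2$, and we assume~\eqref{eq:nu}.

\subsection{A private-coin test}

Let $\nu>z_*$. For each marginal $p_j$, ask $\lceil n/\ln k\rceil$ extra users for the optimized unary encoding of that coordinate. Project the unbiased estimate onto the simplex to get $\hat p_j$. Its mean squared error is $O(k\ln k/(n\tau))=O(\gamma^2\ln k/k^2)$. So with probability $1-o(1)$, both estimates satisfy $\|\hat p_j-p_j\|\le\gamma\ln k/k$. Condition on such estimates.

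Put $q=\hat p_1\otimes\hat p_2$, $B_j=\{x:\hat p_j(x)\le k^{-1/2}\}$, and $B=B_1\times B_2$. At most $2k^{3/2}$ cells lie outside $B$. Using the $n$ main users, reject if
\[
S(B,q)>z_\alpha+(\nu-z_*)/2\qquad\text{or}\qquad S([N],q)>k^{1/8}.
\]

If $p=p_1\otimes p_2$, then $q-p=(\hat p_1-p_1)\otimes\hat p_2+p_1\otimes(\hat p_2-p_2)$. Thus $\|p-q\|\le2\gamma\ln k/k$. On $B_j$, both $\hat p_j$ and $p_j$ have norm $O(k^{-1/4})$, so $\|(p-q)_B\|=o(\gamma/k)$. The two statistics have means $o(1)$ and $O(\ln^2k)$. By Lemma~\ref{lem:U}, the level is eventually below $\alpha$.

If $p$ is $\gamma$-far from all products, then $\|p-q\|_1>2\gamma$. If at least $\gamma k^{-1/8}$ of this distance lies outside $B$, the second statistic has mean $\Omega(k^{1/4})$ by Cauchy--Schwarz. Otherwise the first has mean at least $\nu-o(1)$. In both cases Lemma~\ref{lem:U} shows that the power is eventually above $1-\beta$.

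\subsection{Optimality}

The uniform distribution is a product. By Theorem~\ref{thm:privlow}, it therefore suffices to show that the $p_\theta$ of Section~\ref{sec:privlow} is $\gamma$-far from all products with probability $1-o(1)$.

Let $f_x=\sigma_x\one_{\{m_x\ge\eta\}}$, viewed as a $k\times k$ matrix. It is the image of $\theta$ under a fixed diagonal map of norm at most $1/\eta$, so it is $O(1)$-subgaussian. A union bound over $\frac14$-nets of the unit sphere gives $\|f\|_{\rm op}\le k^{2/3}$ with probability $1-o(1)$.

On this event, suppose $\|p_\theta-q_1\otimes q_2\|_1\le2\gamma$. Then $d_j=q_j-\one/k$ has $\ell_1$ norm $O(\gamma)$. Let $B_j=\{x:|d_j(x)|\le\gamma k^{-3/4}\}$ and $B=B_1\times B_2$, so that $|B|\sim N$. On $B_j$, the vector $d_j$ has norm $O(\gamma k^{-3/8})$ and $q_j$ has norm $O(k^{-3/8})$. Since $q_1\otimes q_2-\un=d_1\otimes q_2+(\one/k)\otimes d_2$,
\[
|\ip{f_B}{(q_1\otimes q_2-\un)_B}|=O(k^{2/3}\gamma k^{-3/4})=o(\gamma).
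\]
On the other hand, $\bar m\ge1$ and $m_x\le\frac32$ give $\ip{f_B}{(p_\theta-\un)_B}\ge\rho(1-\eta-o(1))$. Hence
\[
\|p_\theta-q_1\otimes q_2\|_1\ge2\gamma\big((1+2\eta)(1-\eta)-o(1)\big)>2\gamma,
\]
a contradiction. This completes the proof of Result~\ref{r:priv}.

\appendix
\section{Proof of Theorem~\ref{thm:flat}}\label{app}

We begin with a lemma on the mode of a sum of two gamma variables. Convolutions are on $[0,\infty)$.

\begin{lemma}\label{lem:mode}
Let $\phi$ be the density of a sum of two independent gamma variables with shapes $a_1,a_2>1$ and rates $b_1>b_2>0$. Suppose $x>0$ and $\phi'(x)=0$. Put $U_j=(\phi'*e^{-b_j\,\cdot})(x)/\phi(x)$. Then $b_1^2U_1\ge b_2^2U_2>0$.
\end{lemma}
\begin{proof}
The density is log-concave and analytic on $(0,\infty)$. So $x$ is its unique mode, and $U_j>0$. Put $\theta_j=1/b_j$, $m_r=\sum_ja_j\theta_j^r$, and $w_j=a_jU_j$.

Differentiating the Laplace transform of $\phi$ gives $y\phi(y)=\sum_ja_j(\phi*e^{-b_j\cdot})(y)$. Evaluate this identity and its first two derivatives at $x$, using $(\phi*e^{-b\,\cdot})'=\phi'*e^{-b\,\cdot}=\phi-b\,\phi*e^{-b\,\cdot}$. We get
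\begin{equation}\label{eq:mode}
x=m_1-\sum_jw_j\theta_j,\qquad w_1+w_2=1,\qquad\frac{x\phi''(x)}{\phi(x)}=-\sum_j\frac{w_j}{\theta_j}.
\end{equation}
Let $w_j^0=a_j\theta_j^2/m_2$ and $x^0=m_1-\sum_jw^0_j\theta_j=m_1-m_3/m_2$. Then $x-x^0=(w_1-w_1^0)(\theta_2-\theta_1)$. It suffices to show $x\ge x^0$, since then $b_1^2U_1\ge1/m_2\ge b_2^2U_2$.

Add $z\ge0$ to both rates, which tilts $\phi$ by $e^{-zy}$, and regard all these quantities as functions of $z$. Put $v=m_1-\theta_1-\theta_2>0$. For every probability vector $w$,
\[
\theta_1\theta_2\sum_jw_j/\theta_j=m_1-\sum_jw_j\theta_j-v .
\]
So $x,x^0>v$, and by~\eqref{eq:mode} and the implicit function theorem,
\[
\frac{dx}{dz}=\frac{\phi(x)}{\phi''(x)}=F(x),\qquad\text{where }F(y)=-\frac{\theta_1\theta_2\,y}{y-v}.
\]
The function $F$ increases on $(v,\infty)$, and $F(x^0)=-x^0m_2/m_1=-m_2+m_3/m_1$.

We have $dm_r/dz=-rm_{r+1}$. Log-convexity of $r\mapsto m_r$ gives $m_2m_4\ge m_3^2$ and $m_1m_4\ge m_2m_3$. Hence
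\[
\frac{dx^0}{dz}=-m_2+\frac{3m_4}{m_2}-\frac{2m_3^2}{m_2^2}\ge-m_2+\frac{m_4}{m_2}\ge F(x^0).
\]
Thus $x-x^0$ decreases whenever it is negative. But $|x-x^0|\le\theta_2\to0$ as $z\to\infty$, so it cannot be negative at $z=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Take a maximizer $\lambda$ and discard its zero entries. With i.i.d.\ standard normal $g_j$, put
\[
Q=\tfrac12\sum_j\lambda_jg_j^2,\qquad s=\ln c+\tfrac12\sum_j\ln(1+\lambda_j),\qquad M(z)=\E e^{-zQ}=\prod_j(1+\lambda_jz)^{-1/2}.
\]
Under $P_\lambda$, the variable $c/L_\lambda$ has the law of $e^{s-Q}$. Hence $G_c(\lambda)=1-c+\E(e^{s-Q}-1)_+$. If $s\le0$, the maximum is $1-c$. This is also a lower bound on $G_c$, so we may take $d=1$. Assume from now on that $s>0$.

For a rational function $\varphi$ with poles in $(-\infty,1]$, write
\[
[\varphi]=\frac1{2\pi i}\int\varphi(z)e^{zs}M(z)\,dz,
\]
along a fixed Hankel contour around $(-\infty,1]$. The integrand decays exponentially, so we may differentiate under the integral. By Laplace inversion, $[1]$ is the density of $Q$ at $s$, and $G_c=1-c+[1/(z(z-1))]$. A factor $z$ differentiates in $s$. A factor $1/(1+\lambda_jz)$ adds to $Q$ an independent exponential variable of mean $\lambda_j$.

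\emph{First derivative.} Vary two entries $\lambda_1,\lambda_2$ with their sum fixed, using $P=\lambda_1\lambda_2$ as the parameter. Put $B=(1+\lambda_1z)(1+\lambda_2z)$, $b_j=1+\lambda_j$, $b=b_1b_2$, and $\xi=Pz-1$. Then
\[
\partial_P\ln(e^{zs}M)=\frac z{2b}-\frac{z^2}{2B}=\frac{z(z-1)\xi}{2bB},
\]
and therefore
\begin{equation}\label{eq:first}
2b\,\partial_PG_c=[\xi/B].
\end{equation}
If $\lambda_1\ne\lambda_2$, then $P$ can move in both directions, so~\eqref{eq:first} vanishes.

\emph{Three distinct values are impossible.} Suppose $\lambda_1,\lambda_2,\lambda_3$ are distinct. Let $f$ be the density of $Q$ plus independent exponentials with these three means. For the pair $(1,2)$, the vanishing of~\eqref{eq:first} reads
\[
\lambda_1\lambda_2\lambda_3f''(s)+(\lambda_1\lambda_2-\lambda_3)f'(s)-f(s)=0.
\]
Subtracting the equation for the pair $(1,3)$ gives $(\lambda_2-\lambda_3)(1+\lambda_1)f'(s)=0$. So $f'(s)=0$ and $f''(s)>0$. But a sum of independent gamma variables is self-decomposable, and self-decomposable laws are unimodal~\cite{Yam}. This is a contradiction.

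\emph{Two distinct values are impossible.} Suppose the values are $\lambda_1>\lambda_2$, with multiplicities $d_1,d_2$. Differentiating~\eqref{eq:first} at the critical point gives
\[
2b\,\partial_P^2G_c=\Big[\frac1B\Big(z+\frac{z\xi}{2b}-\frac{3z^2\xi}{2B}\Big)\Big].
\]
Put $\langle\varphi\rangle=[\varphi/B]/[1/B]$, where $[1/B]>0$, and $U_j=\langle\xi/(b_j+\xi)\rangle$. We have $\langle\xi\rangle=0$, $Pz=1+\xi$, and $PB=(b_1+\xi)(b_2+\xi)$. Partial fractions give
\begin{equation}\label{eq:second}
\frac{2bP}{[1/B]}\,\partial_P^2G_c=1+\frac{\langle\xi^2\rangle}{2b}+\frac32\cdot\frac{\lambda_1^2U_1-\lambda_2^2U_2}{\lambda_1-\lambda_2}.
\end{equation}
Since $b+\langle\xi^2\rangle=\langle PB\rangle=P[1]/[1/B]>0$, the first two terms add up to more than $1/2$.

As a function of $\xi$, the weight $e^{zs}M/B$ is proportional to
\[
e^{\xi x}(b_1+\xi)^{-d_2/2-1}(b_2+\xi)^{-d_1/2-1},\qquad x=s/P.
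\]
Take $\phi$ as in Lemma~\ref{lem:mode}, with $a_1=d_2/2+1$ and $a_2=d_1/2+1$. Then $\langle\xi\rangle=0$ says that $\phi'(x)=0$, and our $U_j$ are those of the lemma. Since $\lambda_1/b_1>\lambda_2/b_2$, the lemma gives $\lambda_1^2U_1\ge\lambda_2^2U_2$. So~\eqref{eq:second} is positive, which contradicts maximality.

\emph{The equal case.} We conclude that $\lambda=\lambda^{t,d}$. If $d\ge2$, then $P=\lambda_1^2$ is at its largest possible value, so~\eqref{eq:first} is nonnegative. That is, $\lambda_1^2f'(s)\ge f(s)$, where $f$ is now the gamma density with shape $d/2+2$ and scale $\lambda_1=t/d$. This rearranges to $2s\le(d+2)\lambda_1^2/(1+\lambda_1)$, which is~\eqref{eq:d}.
\end{proof}

\end{document}
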